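# The Worst-Case Slowdown of Multi-Agent Consensus in Dynamic Resilient Network Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The time to approximate consensus in the resilient graph game of Nugraha, Cetinkaya, Hayakawa, Ishii, and Zhu is compared with the attack-free consensus time of the same graph. In this game, the attacker can afford to jam less than one edge on average. For $n$ agents, fixed accuracy, and fixed energy parameters, we show that the worst slowdown has order $\ln n/\ln\ln n$, apart from an additive term due to the initial energy. The dependence on the accuracy is also determined. The upper bound covers every feasible play, and for any fixed dwell times it is matched by a feasible attack without recovery. It is also matched at equilibrium if the unit attack cost is below $1$, the unit recovery cost is above $2$, the attacker's dwell time may depend on $n$, and ties are broken suitably. For attack costs below $1/2$, an unbounded slowdown occurs in this setting even without ties.

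## I. Introduction

Agents that seek consensus over wireless links are exposed to jamming. A designer who knows how fast the network converges without attacks would like to know how much slower an attacker with limited energy can make it.

Consensus under attacks that block all links at once is analyzed in [2], [3], and attacks on individual links in [4]. The works [5], [6] study which links an adversary should remove. Building on [7], Nugraha et al. [1] introduced a repeated game between an attacker and a defender with energy constraints; a rolling horizon version is given in [8]. The consensus time bound of [1] has the form
$$T_*\le\frac{\beta^{\mathrm A}\widehat T+\kappa^{\mathrm A}}{\beta^{\mathrm A}-\rho^{\mathrm A}},\tag{1}$$
where $\beta^{\mathrm A},\rho^{\mathrm A},\kappa^{\mathrm A}$ are the attacker's energy parameters and $\widehat T$ is a conservative estimate of the attack-free consensus time.

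The natural improvement of (1) is to replace $\widehat T$ by the true attack-free time. This is valid for attacks that block all links, because they only stop the clock. For selective attacks, the spectral argument of [9] gives it up to a factor of order $\ln n$; see [10] for related estimates on dynamic graphs. Losses of this kind are known for random walks. Ding and Peres [11] showed that a bounded static change of edge weights can alter the mixing time by an unbounded factor, and Hermon and Peres [12] attained the full factor $\ln n$. Those constructions, however, alter a growing number of edges permanently, which the attacker of [1] cannot afford.

In this paper, we determine how far (1) can be improved in terms of the attack-free time and $n$. The natural improvement is false by an unbounded factor, but the factor $\ln n$ is not attainable either. The correct order is $\ln n/\ln\ln n$. Our example borrows from [12] the idea of shortcuts to a heavy center that the perturbed walk never uses. The new mechanism is timing: some attacks synchronize the walk, so that each shortcut needs to be closed only briefly.

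Section II recalls the game. Section III summarizes the results and gives the upper bound. Section IV constructs the matching networks, and Section V concludes. The proofs are collected in the appendices.

## II. Problem Formulation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected, simple, undirected graph with $n\ge2$ vertices and Laplacian $L$. At time $t$, a number $m(t)$ of edges is blocked, and the remaining edges have Laplacian $L(t)$. The states obey
$$\dot x(t)=-L(t)x(t),\qquad x(0)=x_0.\tag{2}$$
The transition matrices of (2) are doubly stochastic, so $V(x):=\max_ix_i-\min_ix_i$ never increases.

The blocked edges result from the following games [1]. The attacker waits for a dwell time $\gamma^{\mathrm A}>0$ and then jams $m^{\mathrm A}$ edges for a duration $\delta^{\mathrm A}$. After a further dwell time $\gamma^{\mathrm D}>0$, the defender may restore $m^{\mathrm D}$ of them for a duration $\delta^{\mathrm D}$. A game ends with its attack, or after $\gamma^{\mathrm A}+\gamma^{\mathrm D}$ if there is none, and the next game starts at once.

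The generalized edge connectivity $\widehat\lambda$ is the edge connectivity for a connected graph, and one minus the number of components otherwise. The utilities are
$$U^{\mathrm A}=-\int\widehat\lambda\,dt-\beta^{\mathrm A}m^{\mathrm A}\delta^{\mathrm A},\qquad U^{\mathrm D}=\int\widehat\lambda\,dt-\beta^{\mathrm D}m^{\mathrm D}\delta^{\mathrm D},$$
with integrals over the attack interval. An *equilibrium play* uses a subgame perfect equilibrium in each game. The choice among equally good edge sets of the same size is left open in [1].

We abbreviate $\beta^{\mathrm A},\rho^{\mathrm A},\kappa^{\mathrm A}$ to $\beta,\rho,\kappa$. As in [1], these are positive and $r:=\rho/\beta<1$. Jamming costs $\beta$ per edge and time unit, and at most $\kappa+\rho t$ may be spent by time $t$. Every feasible play therefore satisfies
$$\int_0^tm(s)\,ds\le rt+\kappa/\beta.\tag{3}$$
The defender has a similar constraint, which will not be needed.

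For $\epsilon>0$, define the approximate consensus time and the attack-free time by
$$T_*(x_0):=\inf\{t:V(x(t))\le\epsilon\},$$
$$T_0:=\min\{t:V(e^{-tL}x)\le V(x)/e\ \text{ for all }x\}.$$
We assume throughout that $\ell:=\ln(V(x_0)/\epsilon)\ge1$. Without attacks, $T_*(x_0)\le\lceil\ell\rceil T_0$.

## III. Consensus Time Analysis

### A. Brief Summary of the Results

Let $\lambda_2\ge1/T_0$ be the algebraic connectivity of $\mathcal G$. The Euclidean distance to consensus never increases, and it decays at rate at least $\lambda_2$ while $m(t)=0$. Hence (1) holds with
$$\widehat T=\lambda_2^{-1}\left(\ell+\tfrac12\ln n\right)\le T_0(\ell+\ln n).\tag{4}$$
We show that the best possible multiple of $T_0$ is instead of order
$$\Psi(n,\ell):=\frac{\ell+\ln n}{\ln(2+\ell^{-1}\ln n)}=\frac{\ell\Lambda}{\ln(1+\Lambda)},\qquad\Lambda:=1+\frac{\ln n}{\ell}.$$
This has order $\ln n/\ln\ln n$ for fixed $\ell$, and order $\ell$ for $\ell\ge\ln n$. Table I lists the results.

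**Table I. Worst-case consensus time over graphs with $n$ vertices**

| Play | Conditions | Bound on $T_*$ |
|---|---|---|
| Every feasible play | (3) | $\le CT_0\Psi+2\kappa/(\beta-\rho)$ |
| Some feasible play | no recovery; any fixed dwell times | $\ge cT_0\Psi$ |
| Some equilibrium play | $\beta<1$, $\beta^{\mathrm D}>2$; suitable $\gamma^{\mathrm A}$ | $\ge cT_0\Psi$ |
| A unique equilibrium play | $\beta<1/2$, $\beta^{\mathrm D}>2$, $\ell=1$, $n$ large; suitable $\gamma^{\mathrm A}$ | $\ge cT_0(\ln n/\ln\ln n)^{1/3}$ |

### B. Upper Bound for All Feasible Plays

We begin with three lemmas. The first controls the time average of the state, and it is where the cost per edge matters.

**Lemma III.1.** *If $u$ solves (2) on $[a,b]$ with entries in $[0,1]$, then*
$$V\Big(\int_a^bu\,dt\Big)\le4T_0+\int_a^bm\,dt.$$

For a probability vector $\nu$, let $I(\nu):=\sum_{\{i,j\}\in\mathcal E}(\sqrt{\nu_i}-\sqrt{\nu_j})^2$. The second lemma compares the state at two times. It rests on the elementary half of the Donsker–Varadhan formula [13].

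**Lemma III.2.** *If $u$ solves (2) on $[t,s]$ with entries in $[0,1]$, then*
$$\ln(1+\Lambda)\,\nu^{\mathrm T}u(t)\le\Lambda\,\nu^{\mathrm T}u(s)+(s-t)I(\nu).$$

The third lemma shows that persistent disagreement provides vectors $\nu$ with small $I(\nu)$. They are products of a forward and a backward solution, as in entropic interpolation [14].

**Lemma III.3.** *Let $0=t_0<\dots<t_K$, and let $x$ solve (2) with $x(0)\le\mathbf 1$ and $\max_ix_i(t_K)\ge e^{-\ell}/2$. For $0\le k<K$, let $u^k$ solve (2) on $[t_k,t_{k+1}]$, starting from the indicator vector of a subset of $\{i:x_i(t_k)\le0\}$. Then there is a continuous curve $\nu(t)$ of probability vectors such that*
$$\int_{\{t\le t_K:\,m(t)=0\}}I(\nu(t))\,dt\le\ln n+6\ell\tag{5}$$
*and, for all choices of $s_k\in(t_k,t_{k+1})$,*
$$\sum_k\nu(s_k)^{\mathrm T}u^k(s_k)\le6\ell.\tag{6}$$

Combining the lemmas gives the first main result.

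**Theorem III.4.** *For every graph, every play satisfying (3), and every $\ell\ge1$,*
$$T_*(x_0)\le\Big(\frac{36\beta}{\beta-\rho}\Big)^3T_0\,\Psi(n,\ell)+\frac{2\kappa}{\beta-\rho}.$$

## IV. Application to the Resilient Graph Game

We first describe a weighted network that can be slowed down. We then realize it as an unweighted graph on which the required attacks are optimal.

### A. A Weighted Network

Fix integers $J\ge1$, $d\ge2$ and a real number $g\ge8d$. Let
$$D:=2\lceil g\rceil+12d,\quad N:=(J+2)D,\quad w_j:=jD,\quad q_j:=w_j+\lceil g\rceil+4d.$$
The network has sites $0,\dots,N$. Site $a<N$ has mass $\pi_a=2^a$, and the *hub* $N$ has any mass $\pi_N\ge4^N$. There are two kinds of links:

- *Line links* $\{a,a+1\}$ have weight $2^{a+1}$. Those with $a\in\{w_1,\dots,w_{J+1}\}$ are *gated*, meaning that they can be closed.
- *Shortcuts* $\{q_j,N\}$, $1\le j\le J$, have weight $2^{q_j}$. All of them are gated.

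With $W_{ab}$ denoting the weights, the states follow
$$\pi_a\dot\xi_a=\sum_{b:\ \{a,b\}\text{ open}}W_{ab}(\xi_b-\xi_a).\tag{7}$$

A *schedule* consists of $2J$ periods. Each has an interval of length $g$ with all links open, followed by a closure of length $8d$. For $i=1,\dots,J$ and $j=J+1-i$, period $2i-1$ closes $\{q_j,N\}$ and period $2i$ closes $\{w_j,w_j+1\}$. Other gated links may be closed together with these. The total length $S:=2J(g+8d)$ satisfies $JD\le S\le2N$.

The random walk dual to (7) sees the schedule in reverse and drifts toward the hub at unit speed. Each closed line link holds it back and then releases it at a known time, so that it passes the next shortcut while that shortcut is closed. Put
$$p:=2\exp\big(-d^2/(192g)\big),$$
and assume $p\le1$.

**Lemma IV.1.** *For large $N$, the following hold.*

1. *If all links stay open and $\xi(0)$ is the indicator of the hub, then $\xi_a(s)\ge0.93$ for all $a$ and all $s\in[1200D,2400D]$.*
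2. *Under a schedule, if $\xi(0)$ is $0$ at the hub and $1$ elsewhere, then $V(\xi(S))\ge(1-p)^J-2^{-N}$.*

### B. Realization by an Unweighted Graph

Let $U:=2^N$ and $\theta:=U^6/25$, and fix integers $h\ge1$ and $n\ge U^7$. We build $\mathcal G$ from independent vertex sets called *classes*. Adjacent classes are joined by all possible edges.

- Site $a<N$ becomes a class of size $U^4\pi_a$.
- A link of weight $W$ becomes a path of $U^2/W$ classes of size five, joining the classes of its two sites.
- In a gated link, $h+1$ consecutive classes of size one are inserted between two classes of size five. The $h$ edges among them form the *gate*. To close the link is to jam its gate.
- Up to $J+1$ *bypasses* may be added. These are ungated links of weight $1/U$ between sites, built by the same rule. They do not appear in (7).
- All remaining vertices form the hub class.

For large $N$, there are at most $U^6$ vertices outside the hub class. Its size is therefore $U^4\pi_N$ with $\pi_N\ge4^N$.

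**Lemma IV.2.** *If $N$ exceeds a constant depending only on $h$, then $T_0\le2400\,\theta D$. Suppose also that the gates follow a schedule stretched in time by $\theta$, with each switching time displaced by at most $U$. If $x_0$ is $0$ on the hub class and $1$ elsewhere, then*
$$V(x(\theta S))\ge(1-p)^J-2^{-N/2}.$$

### C. Lower Bounds

Our second main result shows that the order in Theorem III.4 is optimal.

**Theorem IV.3.** *Fix $\beta>\rho>0$ and $\kappa>0$. In each case below there is $c>0$ such that, for all $n\ge2$ and $\ell\ge1$, some graph on $n$ vertices, some $x_0$, and some play satisfy*
$$T_*(x_0)\ge c\,T_0\,\Psi(n,\ell).$$

1. *The dwell times are arbitrary and fixed, and the play is feasible with no recovery. Here $c$ may depend on the dwell times.*
2. *The costs satisfy $\beta<1$ and $\beta^{\mathrm D}>2$, the dwell time $\gamma^{\mathrm A}$ is chosen depending on $n$ and $\ell$, and the play is an equilibrium play.*

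The condition $\beta<1$ is close to necessary for any slowdown at equilibrium, since no attack occurs when $\beta>1$ [1, Sec. III]. In case 2, the attacker is indifferent among the gates, and we choose their order. An unbounded slowdown persists without this freedom.

**Proposition IV.4.** *Fix $0<\rho<\beta<1/2$, $\kappa>0$, $\beta^{\mathrm D}>2$, and $\ell=1$. There is $c>0$ with the following property. For all large $n$, there are a graph on $n$ vertices, a dwell time $\gamma^{\mathrm A}$, and an $x_0$ for which the equilibrium play is unique, jams the same edges in every game, and gives*
$$T_*(x_0)\ge c\,T_0(\ln n/\ln\ln n)^{1/3}.$$

### D. Discussion on the Assumptions

In the equilibrium examples on the graphs of Section IV-B, we have $1\le\gamma^{\mathrm A}\le n$ and $T_*\ge J\max\{T_0/2400,\,2\gamma^{\mathrm A}\}$. For fixed $\ell$, $J$ grows without bound. Thus neither the initial energy nor a single long dwell time explains the delay.

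On these graphs, the condition $\beta^{\mathrm D}>2$ can be replaced by $\gamma^{\mathrm D}\ge\gamma^{\mathrm A}$. Indeed, a profitable attack needs at least two edges. Along the constructed play it can therefore last at most $(\kappa+\rho\gamma^{\mathrm A})/(2\beta-\rho)\le\gamma^{\mathrm A}$ when $N$ is large, so no defender can react in time.

The constants have not been optimized. For a particular graph with known $\lambda_2$, the spectral estimate in (4) may be better than Theorem III.4.

## V. Conclusion

We have found the optimal order of a consensus time bound for the model of [1] in terms of the attack-free time, the number of agents, and the accuracy. At fixed accuracy, jamming less than one edge on average can cost a factor of order $\ln n/\ln\ln n$, and no more apart from the initial energy term. We have not determined the sharp dependence on $\rho/\beta$. It also remains open whether equilibrium play can cause an unbounded slowdown, beyond that term, when the dwell times do not depend on $n$.

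## Appendix A: Proof of Lemma III.1

Let $b_e$ be the incidence vector of edge $e$. Integrating (2) gives
$$L\int_a^bu\,dt=u(a)-u(b)+\int_a^b\sum_{e\text{ blocked}}(b_e^{\mathrm T}u)\,b_e\,dt.$$
We apply the pseudoinverse $L^+$ and then the seminorm $V$, noting that $V(L^+Lv)=V(v)$.

The vector $v=u(a)-u(b)$ has zero sum and $V(v)\le2$. Hence
$$V(L^+v)\le\int_0^\infty V(e^{-tL}v)\,dt\le2T_0\sum_{j\ge0}e^{-j}\le4T_0.$$
By the maximum principle, $\varphi=L^+b_e$ takes its extreme values at the endpoints of $e$. Thus $V(\varphi)=b_e^{\mathrm T}\varphi=\varphi^{\mathrm T}L\varphi\ge(b_e^{\mathrm T}\varphi)^2$, which gives $V(\varphi)\le1$. Since $|b_e^{\mathrm T}u|\le1$, the claim follows. ∎

## Appendix B: Proof of Lemma III.2

The positive vector $y=\mathbf 1+\Lambda u$ solves (2). With logarithms taken entrywise, the arithmetic–geometric mean inequality gives
$$\frac{d}{dt}\nu^{\mathrm T}\ln y=\sum_{\{i,j\}\text{ unblocked}}\Big(\nu_i\frac{y_j}{y_i}+\nu_j\frac{y_i}{y_j}-\nu_i-\nu_j\Big)\ge-I(\nu).$$
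Integrate over $[t,s]$ and use $v\ln(1+\Lambda)\le\ln(1+\Lambda v)\le\Lambda v$ for $v\in[0,1]$. ∎

## Appendix C: Proof of Lemma III.3

Write $\circ$ for the entrywise product, and put $\phi^k:=\mathbf 1-\frac12u^k(t_k)$. Let $y(0^-)=\mathbf 1$, let $y$ solve (2) between the times $t_k$, and set $y(t_k^+)=\phi^k\circ y(t_k^-)$ for $k<K$. Then $y>0$. Also $y\ge x$, because an entry of $y$ is reduced only when the corresponding entry of $x$ is nonpositive.

Choose a positive probability vector $\mu$ with mass at least $1/2$ at a maximizer of $x(t_K)$. Then $Z:=\mu^{\mathrm T}y(t_K)\ge e^{-\ell}/4$. Define $z>0$ backward in time by
$$z(t_K)=\mu/Z,\qquad\dot z=L(t)z,\qquad z(t_k^-)=\phi^k\circ z(t_k^+).$$
Then $\nu:=y\circ z$ is continuous and its entries sum to one.

Let $A:=-\nu^{\mathrm T}\ln y$ and $B:=\nu^{\mathrm T}\ln z$. Both have nonnegative jumps at the times $t_k$. Define
$$F(a,b):=b\ln(b/a)-b+a\ge(\sqrt b-\sqrt a)^2,$$
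where the inequality follows from $\ln\sqrt{a/b}\le\sqrt{a/b}-1$. Between jumps, the symmetry of $L(t)$ yields
$$\dot A=\sum_{(i,j)}z_iF(y_i,y_j),\qquad\dot B=\sum_{(i,j)}y_iF(z_i,z_j),$$
with sums over both orientations of the unblocked edges. So $A$ and $B$ are nondecreasing. Moreover,
$$(\sqrt{y_iz_i}-\sqrt{y_jz_j})^2\le(z_i+z_j)(\sqrt{y_i}-\sqrt{y_j})^2+(y_i+y_j)(\sqrt{z_i}-\sqrt{z_j})^2,$$
and hence $\dot A+\dot B\ge I(\nu)$ whenever $m(t)=0$.

We have $A(0^-)=0$, and Jensen's inequality gives
$$A(t_K)\le\ln\sum_iz_i(t_K)=\ln(1/Z)\le3\ell.$$
Since $A-B$ is the entropy of $\nu$, it lies in $[0,\ln n]$. The total increase of $A+B$ is therefore at most $6\ell+\ln n$, which proves (5).

For (6), let $\Phi$ be the transition matrix of (2) from $t_k$ to $s_k$. The numbers
$$P_{ij}:=z_i(s_k)\Phi_{ij}\phi_j^k\,y_j(t_k^-)$$
have marginals $\nu(s_k)$ and $\nu(t_k)$. Using $\ln v\ge1-1/v$, we obtain
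$$A(s_k)-A(t_k^-)=\sum_{i,j}P_{ij}\ln\frac{y_j(t_k^-)}{y_i(s_k)}\ge1-\nu(s_k)^{\mathrm T}\Phi\phi^k=\tfrac12\nu(s_k)^{\mathrm T}u^k(s_k).$$
The left-hand sides sum to at most $3\ell$. ∎

## Appendix D: Proof of Theorem III.4

Let $\omega:=12/(1-r)$ and
$$K:=\big\lfloor26\omega^2\Psi+\kappa/(12\beta T_0)\big\rfloor+1.$$
Let $t_k$ be the first time at which $\sigma(t):=\int_0^t(1-m)\,ds$ equals $12kT_0$. By (3),
$$t_K\le\omega KT_0+\frac{\kappa}{\beta-\rho}\le2\omega KT_0.\tag{8}$$
Since $\Psi\ge1$, the middle expression is at most $27\omega^3T_0\Psi+2\kappa/(\beta-\rho)$, which is the claimed bound. It remains to prove $V(x(t_K))\le\epsilon$.

Suppose not. Subtract from $x$ the midpoint of the range of $x(t_K)$, and divide by $V(x_0)$. Both $x$ and $-x$ then satisfy the hypotheses of Lemma III.3. Let $u^k$ start from the indicator of $\{i:x_i(t_k)\le0\}$. Apply the lemma to $(x,u^k)$ and to $(-x,\mathbf 1-u^k)$, obtaining curves $\nu$ and $\nu'$. Let $H_k$ be the integral of $I(\nu)+I(\nu')$ over the part of $[t_k,t_{k+1}]$ where $m=0$.

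By (8), at least $K/2$ indices $k$ satisfy $t_{k+1}-t_k\le4\omega T_0$. Fix one, and choose $\hat t\in(t_k,t_{k+1})$ with $\sigma(\hat t)-\sigma(t_k)=8T_0$. As $m$ is integer valued, it vanishes on a subset of $(\hat t,t_{k+1})$ of measure at least $4T_0$. Some $s_k$ in this subset satisfies
$$I(\nu(s_k))+I(\nu'(s_k))\le H_k/(4T_0).$$

Define
$$f_k(t):=\nu(s_k)^{\mathrm T}u^k(t)+\nu'(s_k)^{\mathrm T}(\mathbf 1-u^k(t)).$$
Lemma III.1 gives
$$\int_{t_k}^{\hat t}f_k\,dt\ge\hat t-t_k-V\Big(\int_{t_k}^{\hat t}u^k\,dt\Big)\ge4T_0.$$
Thus $f_k(t)\ge1/\omega$ for some $t\in[t_k,\hat t]$. Applying Lemma III.2 on $[t,s_k]$ to both terms of $f_k$ yields
$$\omega^{-1}\ln(1+\Lambda)\le\Lambda f_k(s_k)+\omega H_k.$$
Sum over the chosen indices. By (5) and (6),
$$\frac{K}{2\omega}\ln(1+\Lambda)\le12\Lambda\ell+\omega(2\ln n+12\ell)\le13\omega\Lambda\ell.$$
Hence $K\le26\omega^2\Psi$, a contradiction. ∎

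## Appendix E: Proof of Lemma IV.1

We have $\xi_a(s)=\mathbb E_a[\xi_{X_s}(0)]$, where the walk $X$ sees the link states of $[0,s]$ in reverse order. Outside the hub, it moves along open links to the right at rate $2$, to the left at rate $1$, and through a shortcut at rate $1$. It leaves the hub at rate at most $2^{1-N}$.

*1)* Ignoring shortcuts, the mean passage time from $a$ to $a+1$ is $\sum_{b\le a}\pi_b/2^{a+1}<1$. Within distance $13D$ to the right of any site lie either the hub or eleven sites $q_j$. At its first visit to each $q_j$, the walk takes the shortcut with probability $1/4$. The probability of not reaching the hub by time $1200D$ is thus at most $(3/4)^{11}+13/1200<0.06$. The probability of leaving it again by time $2400D$ is $O(N2^{-N})$.

*2)* The reversed schedule has $J$ stages. Stage $j$ consists of a closure of $\{w_j,w_j+1\}$, an open interval, a closure of $\{q_j,N\}$, and another open interval. Its length is $2g+16d\le4g$.

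Generate the attempted line moves by Poisson processes of rates $2$ and $1$. Let $Y_s$ be their difference, measured from the start of the stage. For $|\lambda|\le1$ we have $\ln\mathbb Ee^{\lambda(Y_s-s)}\le3s\lambda^2$. Doob's inequality with $\lambda=\pm d/(48g)$ shows that, with probability at least $1-p$, $|Y_s-s|\le d/2$ throughout the stage. Call such a stage *good*. These events are independent, and in a good stage every increment of $Y_s-s$ has modulus at most $d$.

Suppose that stage $j$ is good and starts with $X\in[w_j-7d,w_j]$. Consider a time $s$ in the first closure. If no move has been blocked yet, then $X\ge w_j-8d+s$. Otherwise, measuring from the last blocked move gives $X\ge w_j-d$. So the walk stays in $[w_j-8d,w_j]$, which contains no shortcut site, and ends the closure in $[w_j-d,w_j]$.

At time $s\in[0,2g+8d]$ after this closure,
$$w_j+s-2d\le X\le w_j+s+d.$$
Indeed, these bounds keep the walk away from all gated line links during the second closure, so no further move is blocked. They give $X<q_j$ for $s\le g$ and $X>q_j$ for $s\ge g+8d$, and they exclude all other shortcut sites. Hence no shortcut is taken. At $s=2g+8d$ they give $X\in[w_{j+1}-7d,w_{j+1}]$.

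By induction, the walk from $w_1$ avoids the hub if all stages are good. Therefore $\xi_{w_1}(S)\ge(1-p)^J$. Finally, conservation of $\sum_a\pi_a\xi_a$ gives $\xi_N(S)\le2^N/\pi_N\le2^{-N}$. ∎

## Appendix F: Proof of Lemma IV.2

Implicit constants here depend only on $h$. Consider a solution of (2) with entries in $[0,1]$ that is constant on each class. This property is preserved when gates are jammed. Let $\tilde\xi(s)$ collect its values on the site classes at time $\theta s$, and let $\xi$ solve (7) with $\xi(0)=\tilde\xi(0)$. We claim that, with no attack or with the attacks of the lemma,
$$\|\tilde\xi(s)-\xi(s)\|_\infty=O(N^3/U),\qquad s\le2400N.\tag{9}$$

The flux between adjacent classes $C,C'$ is $|C||C'|(x_{C'}-x_C)$, and it is zero across a jammed edge. A link has $O(U^3)$ vertices. By conservation, the time integrals of any two fluxes along it differ by $O(U^3)$ over any interval.

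While the link $\{a,b\}$ is closed, its integrated flux into site $a$ is therefore $O(U^3)$. While it is open, $x_b-x_a$ is the sum of its fluxes weighted by $1/(|C||C'|)$. The integrated flux is then $R_{ab}^{-1}\int(x_b-x_a)\,dt+O(U^3)$, where
$$R_{ab}:=\sum\frac1{|C||C'|}=\frac{U^2}{25W_{ab}}\big(1+O(1/U)\big).$$

Sum over the $O(N)$ links and the $O(N)$ intervals between switchings, and divide by the class size $U^4\pi_a$. Writing (7) as $\dot\xi=Q(s)\xi$, we obtain
$$\tilde\xi(s)=\xi(0)+\int_0^sQ\tilde\xi\,ds'+\eta(s),\qquad\|\eta(s)\|_\infty=O(N^2/U).$$
The error $\eta$ also absorbs the bypasses and the displaced switching times. Now $\zeta:=\tilde\xi-\eta$ solves $\dot\zeta=Q\zeta+Q\eta$ with $\zeta(0)=\xi(0)$. The transition matrices of (7) are stochastic and $\|Q\|_\infty\le8$, so variation of constants gives (9).

The bound on $V(x(\theta S))$ follows from (9) and part 2 of Lemma IV.1.

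To bound $T_0$, put $t^*:=2400\theta D$ and consider the walk generated by $-L$. By (9) and part 1 of Lemma IV.1, a walk started in a site class is in the hub class with probability at least $0.9$ at each time in $[t^*/2,t^*]$. A walk started inside a link leaves it in mean time at most the number of its vertices times $R_{ab}$, because the Green function of a path is bounded by its resistance. This product is at most $U^6=25\theta$. By Markov's inequality and the strong Markov property, the walk from any vertex is in the hub class at time $t^*$ with probability at least $0.8$.

Consequently, $V(e^{-t^*L}x)\le0.2V(x)$ when $x$ is constant on classes. A zero-sum vector supported on one class is an eigenvector of $L$, with eigenvalue equal to the common degree of that class. Splitting a general $x$ into its class averages and such vectors gives
$$V(e^{-t^*L}x)\le(0.2+2e^{-t^*})V(x)\le V(x)/e.\qquad∎$$

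## Appendix G: Proof of Theorem IV.3

*(i) Reduction.* Let $M:=\ln n/\ln(1+\Lambda)$, so that $\Psi\le2\ell+M$. On the complete graph, $T_0=1/n$, and $\dot V\ge-nV$ almost everywhere under every play. Hence $T_*\ge\ell T_0$. This settles the case $M\le C_1\ell$ for any fixed $C_1$. From now on, assume $M>C_1\ell$ with $C_1$ large, so that $\Psi\le2M$.

*(ii) Parameters.* In case 1, let $h=2$. In case 2, fix an integer $h>1/(1-\beta)$. Put
$$\alpha:=\frac{h\beta-\rho}{\rho}>1,\qquad d:=\lceil1536\,\alpha\ln(8\Lambda)\rceil,\qquad g:=8\alpha d,$$
and let $J:=\lfloor\ln n/(5D)\rfloor-2$. Then $p\le1/(4\Lambda)$ and $D=O(\ln(1+\Lambda))$. Thus $J\ge c'M$ for a constant $c'>0$, and $N$ is as large as needed. Also $n\ge e^{5N}\ge U^7$. Build $\mathcal G$ with a bypass parallel to each gated line link.

Since $J\le\ln n\le\Lambda\ell$,
$$(1-p)^J\ge e^{-J/(2\Lambda)}\ge\max\{e^{-J/2},e^{-\ell/2}\}.$$
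Furthermore, $2^{-N/2}\le\frac13e^{-J/2}$. For the attacks of Lemma IV.2 we therefore get
$$V(x(\theta S))\ge\tfrac23e^{-\ell/2}>e^{-\ell}.$$
Hence
$$T_*(x_0)\ge\theta S\ge\theta JD\ge JT_0/2400,\tag{10}$$
which is the required bound. It remains to produce these attacks, one gate at a time.

*(iii) Case 1.* Each attack lasts $8d\theta$. By declining to attack in a suitable number of games, the attacker makes each preceding gap lie in $[\theta g,\theta g+\gamma^{\mathrm A}+\gamma^{\mathrm D}]$. The play is feasible because $(h\beta-\rho)8d\theta=\rho\theta g$. The switching times are displaced by at most $2J(\gamma^{\mathrm A}+\gamma^{\mathrm D})\le U$.

*(iv) Case 2.* Restoring one edge raises $\widehat\lambda$ by at most $2$. Since $\beta^{\mathrm D}>2$, the defender never recovers, as observed in [1].

Consider an attack on $m\geq1$ edges that leaves $\chi+1$ components. It is unprofitable unless $\chi\ge1$. With stored energy $E>0$, it can last at most $E/(\beta m-\rho)$, and its utility at that duration is
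$$E\,\frac{\chi-\beta m}{\beta m-\rho}=\frac E\beta\Big(\frac{\chi-\rho}{m-r}-\beta\Big).\tag{11}$$
If (11) is positive for some attack, the attacker maximizes $(\chi-\rho)/(m-r)$ and exhausts its energy.

Delete all gate edges and the interior vertices of the gates. The remaining graph is 5-edge-connected. Indeed, thanks to the bypasses, it is a connected union of complete bipartite graphs with sides of size at least five, together with single vertices attached by five edges.

If removing $m_0$ edges splits a 5-edge-connected graph, each part has at least five boundary edges. The number of new components is then at most
$$\tfrac25m_0-1.\tag{12}$$
Removing $f\ge1$ edges of a gate creates $f-1\le(1-1/h)f$ components inside it. Altogether,
$$\chi\le\min\{m-1,\ (1-1/h)m\}.$$

The function $(m-1-\rho)/(m-r)$ is strictly increasing. The function $((1-1/h)m-\rho)/(m-r)$ is strictly decreasing, because $\beta<1-1/h$. They agree at $m=h$, where their value exceeds $\beta$ and is attained by any whole gate. Jamming any one gate until the energy runs out is therefore optimal in every game.

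Take $\gamma^{\mathrm A}=\theta g$, and choose the gates in the order of the schedule. Each attack after the first lasts $\rho\gamma^{\mathrm A}/(h\beta-\rho)=8d\theta$. The first is longer by $\kappa/(h\beta-\rho)\le U$. So this equilibrium play satisfies the hypothesis of Lemma IV.2. ∎

## Appendix H: Proof of Proposition IV.4

Take $h=1$ and a single bypass from site $0$ to the hub. Put
$$\alpha:=\frac{(2J+1)\beta-\rho}{\rho},\quad d:=\lceil1536\,\alpha\ln(8J)\rceil,\quad g:=8\alpha d,\quad\gamma^{\mathrm A}:=\theta g.$$
Then $p\le1/(4J)$ and $N=O(J^3\ln J)$. We can thus choose $J$ of order $(\ln n/\ln\ln n)^{1/3}$ with $n\ge U^7$.

Deleting the $2J+1$ gate edges leaves $J+1$ pieces, each 5-edge-connected. The gated line links join these pieces in a cycle. The shortcuts join the piece containing the hub to each of the others.

Suppose that removing $m_1$ gate edges leaves $\chi_1+1\ge2$ components. At least $\chi_1+1$ cycle edges and $\chi_1$ shortcuts must have been removed, so
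$$m_1\ge2\chi_1+1.\tag{13}$$

Jamming all gates gives the ratio $\mu:=(J-\rho)/(2J+1-r)$ in (11). For large $J$, we have $\max\{\beta,2/5\}<\mu<1/2$, so this attack is profitable. It is the unique optimum if every other disconnecting attack satisfies
$$\chi-\mu m<J-\mu(2J+1)=\rho-\mu r.\tag{14}$$
The right-hand side exceeds $-1/2$. There are two cases.

(i) If no piece is split, then $\chi\le J$, and (13) gives $\chi-\mu m\le(1-2\mu)\chi-\mu$. This implies (14) unless $\chi=J$ and $m=2J+1$, that is, unless exactly the gates are jammed.

(ii) If some piece is split, let $m_0$ be the number of jammed edges outside the gates. By (12), $\chi\le\chi_1+\frac25m_0-1$. By (13) and $\chi_1\le J$, we have $\chi_1-\mu m_1\le\max\{0,\rho-\mu r\}=0$. Hence $\chi-\mu m\le-1$, and (14) follows.

The defender never recovers, so the unique equilibrium play jams all gates in every game. As in Appendix G, each attack lasts $8d\theta$, except that the first is longer by at most $U$. This is a schedule as required in Lemma IV.2. Therefore
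$$V(x(\theta S))\ge\tfrac34-2^{-N/2}>1/e,$$
and (10) completes the proof. ∎
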